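\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\varphi}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\atob}[2]{\emph{#1)} $\Rightarrow$ \emph{#2)}.}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\myint}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\id}{id}
\setlist[enumerate]{label=\roman*),itemsep=0ex}

\title{Representation of Vector-Valued Maps with Convex Level Sets by Families of Separating Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
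\maketitle

\begin{abstract}
We show that the level sets of a continuous $\R^k$-valued map on a convex subset of a normed space are non-degenerate zero sets of bounded linear operators into $\R^k$ if and only if they are convex and the map is open. This extends a theorem of Steinwart from $k=1$ to all $k$ and removes its interior point assumption. The remaining assumption on the domain, a cone decomposition, is necessary for closed domains in Banach spaces. We also show that the operators can locally be chosen to depend continuously on the level, and we answer two questions of Steinwart about this dependence. In particular, every continuous, open, and elicitable vector-valued property of probability densities is identifiable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $B$ be a convex subset of a normed space that lies in a closed hyperplane missing the origin, let $\G:B\to\R^k$ be continuous, and let $I$ be the interior of $\G(B)$. We study two questions:
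\begin{enumerate}
\item When do $k$ linear equations describe each level set? More precisely, when are there bounded linear operators $Z_r$ with values in $\R^k$ such that
\begin{equation}\label{goal}
\{\G=r\}=B\cap\ker Z_r \qquad\mbox{and}\qquad 0\in\myint Z_r(B)
\end{equation}
for all $r\in I$?
\item Can $Z_r$ be chosen as a continuous function of $r$?
\end{enumerate}
For $k=1$, condition \eqref{goal} says that a closed hyperplane separates $\{\G<r\}$ from $\{\G>r\}$ and meets $B$ exactly in $\{\G=r\}$. Steinwart \cite[Theorems 2.3 and 2.4]{St15}, building on \cite{La13,StPaWiZh14}, proved that such hyperplanes exist if and only if the level sets are convex and $\G$ is locally non-constant in a two-sided sense. He assumes that $B$ has a relative interior point for some auxiliary norm, and that vectors in $\spann B$ have a bounded decomposition into elements of the cone over $B$.

Our main result answers the first question for every $k$ and without an interior point. Under the cone decomposition alone, \eqref{goal} can be achieved if and only if the level sets over $I$ are convex and $\G$ is open at their points.

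The main motivation comes from statistics, where $B$ is a set of distributions and $\G$ is called a property. A property is elicitable if it is the unique minimizer of an expected score, and this forces its level sets to be convex \cite{Os85}. It is identifiable if $\G(P)=r$ is equivalent to $k$ moment conditions $\mathbb E_P V(r,\cdot)=0$. For $k=1$ these notions coincide under regularity assumptions \cite{StPaWiZh14}. However, the variance and the expected shortfall, for example, are only elicitable as components of a vector, so the case $k\geq2$ is needed. In the work on this case that we know, the existence of $V$ is either assumed or derived from a smooth score, see e.g.\ \cite{DiFiZi22,FiZi16,FrKa21,Ji26}. The second condition in \eqref{goal} is a further standard hypothesis there, see \cite[Assumption (V1)]{FiZi16}. We obtain both from properties of $\G$ alone. We do not address the converse problem of constructing a score from $V$.

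The scalar problem has also been studied in decision theory, as the representation of betweenness preferences. Dekel's theorem \cite{De86} was extended to general compact convex sets by Payr\'o \cite{Pa23}. Akita \cite{Ak24}, following an idea of \cite{ChKr08}, proved it by separating inside polytopes and gluing the results. We use the same gluing, and we regard the case $k=1$ of our norm-free Theorem \ref{thm:algebraic}, and of the first assertion of Theorem \ref{thm:cont}, as essentially known from this literature.

The scalar proofs rest on the order of $\R$: they separate the convex sets $\{\G<r\}$ and $\{\G>r\}$. For $k\geq2$ there is no such pair of sets, and we use topological arguments instead. Michael's selection theorem produces small polytopes whose images contain a neighborhood of $r$. Inside such a polytope the Borsuk--Ulam theorem shows that the level set has codimension at most $k$, and that it is a full affine section if the codimension equals $k$. Finally, the cone decomposition would carry a smaller codimension from one level to all nearby levels, and this is excluded by a second application of the Borsuk--Ulam theorem.

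Section \ref{sec:exist} contains the characterization, Section \ref{sec:cont} treats the dependence on the level, and Section \ref{sec:sharp} examines the necessity of the assumptions. Auxiliary results on polytopes are collected in Section \ref{sec:poly}. The proofs of the main results occupy Sections \ref{sec:proof-1} to \ref{sec:proof-3}.

\section{Existence and Uniqueness of Separating Operators}\label{sec:exist}

Throughout, $(E,\norm\cdot)$ is a real normed space with closed unit ball $B_E$ and dual $E'$, and $B\subset E$ is non-empty and convex. We write $H:=\spann B$ and $C:=\cone B=\{\alpha x:\alpha\geq0,\ x\in B\}$. A \emph{polytope} is always the convex hull of finitely many points of $B$, and $\ri P$ is the interior of a finite dimensional convex set $P$ in its affine hull. We denote the Euclidean norm by $|\cdot|$ and closed Euclidean balls by $D(r,\rho)$.

We need two of the assumptions on $B$ made in \cite{St15}, and we keep their labels.

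\begin{description}[itemsep=0ex]
\item[B1 (Simplex face).] Some $\p'\in E'$ equals $1$ on $B$.
\item[B3 (Cone decomposition).] For some $K>0$, each $z\in H$ can be written as $z=z^+-z^-$ with $z^\pm\in C$ and $\norm{z^+}+\norm{z^-}\leq K\norm z$.
\end{description}

Assumption \textbf{B1} is a normalization. Every convex set satisfies it once it is identified with $B\times\{1\}\subset E\times\R$, and linear maps on $H$ then correspond to affine maps on $B$. Assumption \textbf{B3} holds if $C$ has an interior point $x_0$ in $H$, since we can then take $z^-=a\norm z x_0$ with a large constant $a$. In particular, it holds for finite dimensional $B$. It also holds for the set of all probability densities in $L_1[0,1]$, which has no relative interior point for any norm, because no density dominates a positive multiple of every other density.

Now let $\G:B\to\R^k$ be a map and let $I\subset\G(B)$ be a non-empty open subset of $\R^k$. The main case is $I=\myint\G(B)$, but smaller sets are allowed. We put
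\[
\G_r:=\{x\in B:\G(x)=r\}\,,\qquad N_r:=\spann\G_r\,,
\]
and we say that a set $P\subset B$ \emph{covers} $r$ if $r\in\myint\G(P)$. Each of the following assumptions is meant for all $r\in I$.

\begin{description}[itemsep=0ex]
\item[A1 (Convex level sets).] The set $\G_r$ is convex.
\item[A2 (Openness).] For all $x\in\G_r$ and $\e>0$, the set $B\cap(x+\e B_E)$ covers $r$.
\item[A2* (Openness under mixing).] For all $x\in\G_r$ there is a polytope $P$ such that $(1-t)x+tP$ covers $r$ for all $t\in(0,1]$.
\item[A3 (Flat level sets).] If a line $\ell$ contains two points of $\G_r$, then $B\cap\ell\subset\G_r$.
\item[A4 (Covering polytope).] Some polytope covers $r$.
\end{description}

Clearly, \textbf{A2*} implies \textbf{A2} and \textbf{A4}, and \textbf{A3} implies \textbf{A1}.

\begin{definition}
A linear map $Z:H\to\R^k$ is a separating operator at the level $r$ if
\[
\G_r=B\cap\ker Z\qquad\mbox{and}\qquad 0\in\myint Z(B)\,.
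\]
A separating family over $J\subset I$ is a family $(Z_r)_{r\in J}$ in which each $Z_r$ is a separating operator at the level $r$. If $J$ is not mentioned, then $J=I$.
\end{definition}

Here is our main result.

\begin{theorem}\label{thm:main}
Assume \textbf{B1} and \textbf{B3}, and let $\G:B\to\R^k$ be continuous. The following are equivalent:
\begin{enumerate}
\item $\G$ satisfies \textbf{A1} and \textbf{A2}.
\item $\G$ satisfies \textbf{A3} and \textbf{A4}.
\item $\G$ has a separating family.
\item $\G$ has a separating family of bounded operators $Z_r:(H,\norm\cdot)\to\R^k$.
\end{enumerate}
In this case $\ker Z_r=N_r$ for all $r\in I$, and the separating operators at the level $r$ are exactly the maps $AZ_r$ with $A\in GL_k(\R)$.
\end{theorem}

To compare this with \cite{St15}, let $k=1$. The function $\G-r$ takes both signs on $B$ and has no zero on the convex sets $B\cap\{Z_r<0\}$ and $B\cap\{Z_r>0\}$. Hence exactly one multiple of $Z_r$ has norm one and the same sign as $\G-r$ on $B$. Moreover, \textbf{A2} is then Assumption \textbf{G2} of \cite{St15}, with the norm of $E$ in place of the larger auxiliary norm. Thus the existence and uniqueness in \cite[Theorem 2.4]{St15} hold under a weaker form of \textbf{G2} and without the interior point assumption \textbf{B2*}. The existence and uniqueness in \cite[Theorem 2.3]{St15} follow by equipping $H$ with the auxiliary norm, for which $C$ has an interior point.

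If boundedness is not required, then \textbf{B3} can be dropped as well, provided that openness is understood in the sense of \textbf{A2*}. The norm plays no role in the next result, which therefore applies to every convex subset of a vector space.

\begin{theorem}\label{thm:algebraic}
Assume \textbf{B1}, and let $\G:B\to\R^k$ be continuous on every polytope. The following are equivalent:
\begin{enumerate}
\item $\G$ satisfies \textbf{A1} and \textbf{A2*}.
\item $\G$ satisfies \textbf{A3} and \textbf{A4}.
\item $\G$ has a separating family.
\end{enumerate}
In this case the last assertion of Theorem \ref{thm:main} holds, too.
\end{theorem}

Let us translate Theorem \ref{thm:main} into statistical terms. The weight $w$ below accommodates properties, such as moments, that are not continuous in total variation.

\begin{corollary}\label{cor:ident}
Let $\mu$ be a $\sigma$-finite measure on $\Omega$, let $w:\Omega\to[1,\infty)$ be measurable, and let $B$ be the set of all $\mu$-probability densities in a vector sublattice of $E:=L_1(w\,d\mu)$. Let $\G:B\to\R^k$ be continuous with convex level sets. Then \textbf{A2} holds if and only if for every $r\in I$ there is a measurable $V(r,\cdot):\Omega\to\R^k$ such that $V(r,\cdot)/w$ is bounded,
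\[
\G(h)=r\quad\Longleftrightarrow\quad\int V(r,\cdot)\,h\,d\mu=0\,,\qquad\qquad h\in B,
\]
and $0$ is an interior point of $\{\int V(r,\cdot)\,h\,d\mu:h\in B\}$.
\end{corollary}

In particular, every continuous, open, and elicitable property on such a set $B$ is identifiable. Uniqueness up to an invertible matrix is already known once such a $V$ is given, see \cite[Theorem 4]{DiFiZi22}. The new part is existence.

\section{Dependence of the Separating Operators on the Level}\label{sec:cont}

We call a family $(Z_r)$ \emph{pointwise continuous} if $r\mapsto Z_rz$ is continuous for all $z\in H$, and \emph{locally bounded} if $r\mapsto\norm{Z_r}$ is finite and locally bounded. Both properties can be achieved without further assumptions on $\G$.

\begin{theorem}\label{thm:cont}
Assume \textbf{B1}, and let $\G:B\to\R^k$ be continuous on every polytope and have a separating family. Then:
\begin{enumerate}
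\item There is a pointwise continuous separating family over every contractible open set $J\subset I$.
\item If $I=\G(B)$, then $I$ itself is contractible.
\item If \textbf{B3} holds and $\G$ is continuous, then every pointwise continuous separating family over an open set is locally bounded.
\end{enumerate}
\end{theorem}

For non-contractible $I$ we do not claim that a global continuous choice exists. Covering $I$ by countably many open balls, we still obtain a family for which all maps $r\mapsto Z_rz$ are Borel measurable.

In \cite{St15}, the continuity of $\G$ is deduced from the orientation of the hyperplanes. For general $k$, it can be deduced from the regularity of the family. For maps with open image this gives a characterization in which no continuity is assumed beforehand.

\begin{theorem}\label{thm:full}
Assume \textbf{B1} and \textbf{B3}, and let $\G:B\to\R^k$ be a map whose image $I=\G(B)$ is open. The following are equivalent:
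\begin{enumerate}
\item $\G$ is continuous and open, and its level sets are convex.
\item $\G$ has a pointwise continuous and locally bounded separating family.
\end{enumerate}
\end{theorem}

Let us return to $k=1$ and to the oriented functionals of norm one. Two questions about them are left open at the ends of Sections 3 and 4 of \cite{St15}. The first asks whether they are norm measurable in $r$ when $E=L_1(\mu)$. The second asks whether Assumption \textbf{G5} of that paper, which by \cite[Theorem 4.1]{St15} is equivalent to their weak* continuity, is automatic in infinite dimensions. One example shows that both answers are negative.

\begin{proposition}\label{prop:questions}
Let $B$ be the set of bounded probability densities in $E=L_1[0,1]$. There is a Lipschitz continuous $\G:B\to\R$ with image $I=(0,1)$ that has a separating family and whose oriented separating functionals $h_r\in L_\infty[0,1]$ of norm one have the following properties:
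\begin{enumerate}
\item The preimage of some norm open set under $r\mapsto h_r$ is not Lebesgue measurable.
\item For $r\uparrow1/2$ we have $h_r\to\frac13h_{1/2}$ in the weak* topology.
\end{enumerate}
\end{proposition}

By Theorem \ref{thm:cont}, the discontinuity in \emph{ii)} is caused by the normalization alone.

\section{Necessity of the Assumptions}\label{sec:sharp}

For closed sets in Banach spaces, \textbf{B3} describes exactly the domains on which Theorem \ref{thm:main} is valid for all $k$.

\begin{theorem}\label{thm:B3}
Let $E$ be a Banach space, and let $B$ be closed and satisfy \textbf{B1} but not \textbf{B3}. Then there is a continuous $\G:B\to\R$ that satisfies \textbf{A1} and \textbf{A2} with $I=\myint\G(B)\neq\emptyset$ and has no bounded separating operator at any level in $I$.
\end{theorem}

The next result excludes three other conceivable improvements. Openness cannot be tested on scalar projections of $\G$, Assumption \textbf{A4} cannot be omitted, and \textbf{A2*} cannot be replaced by \textbf{A2} in Theorem \ref{thm:algebraic}.

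\begin{proposition}\label{prop:examples}
For each of the following conditions there are a set $B$ satisfying \textbf{B1} and a continuous $\G:B\to\R^k$ that meet the condition but have no separating family over $I=\myint\G(B)$:
\begin{enumerate}
\item $k=\dim B=2$, \textbf{A1} holds, and every non-trivial linear combination of the components of $\G$ is an open map.
\item $k=\dim B=2$ and \textbf{A3} holds.
\item $k=1$, and \textbf{A1} and \textbf{A2} hold.
\end{enumerate}
\end{proposition}

\section{Convex Level Sets in Polytopes}\label{sec:poly}

In this section we assume \textbf{B1}, \textbf{A1}, and that $\G$ is continuous on every polytope. We freely use Brouwer's fixed point theorem, the Brouwer degree, invariance of domain, and the Borsuk--Ulam theorem, by which every continuous map $\Sp^j\to\R^j$ identifies a pair of antipodal points; see \cite[Chapter 1]{De85}. When a result is applied to a polytope $Q$ in place of $B$, the set $I$ is replaced by $I\cap\myint\G(Q)$.

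\begin{lemma}\label{lem:brouwer}
If $g:D(r,\rho)\to\R^k$ is continuous and $|g(v)-v|\leq\rho/2$ for all $v$, then the image of $g$ contains $D(r,\rho/2)$.
\end{lemma}

\begin{proof}
For $u\in D(r,\rho/2)$, the map $v\mapsto u+v-g(v)$ sends $D(r,\rho)$ into itself and hence has a fixed point.
\end{proof}

The following is a variant of the classical approximate selection lemma for upper semi-continuous maps, cf.\ \cite{Ce69}.

\begin{lemma}\label{lem:section}
Let $P$ be a polytope, $D\subset I\cap\G(P)$ a closed ball, and $\e>0$. Then there is a continuous $s:D\to P$ with $|\G(s(v))-v|<\e$ for all $v\in D$.
\end{lemma}

\begin{proof}
For $u\in D$, let $U_u$ be the set of points of $P$ at distance less than $\eta$ from $\G_u\cap P$. It is convex and open in $P$. By uniform continuity we can fix $\eta>0$ such that $|\G-u|<\e/2$ on $U_u$. The compact set $\G(P\setminus U_u)$ does not contain $u$. Hence there is a $\delta_u\in(0,\e/2)$ such that $\G_v\cap P\subset U_u$ whenever $|v-u|<\delta_u$. By Lebesgue's lemma there is a $\lambda>0$ such that for each $v\in D$ the set $D\cap D(v,\lambda)$ lies in one of the open balls with center $u$ and radius $\delta_u$.

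Choose a finite continuous partition of unity $(\psi_j)$ on $D$ and points $v_j\in D$ such that $\psi_j$ vanishes outside $D(v_j,\lambda)$. Pick $x_j\in\G_{v_j}\cap P$ and put $s:=\sum_j\psi_jx_j$. Given $v\in D$, take $u$ as above. All $x_j$ with $\psi_j(v)>0$ lie in $U_u$, and thus so does $s(v)$. Therefore $|\G(s(v))-v|<\e/2+\delta_u<\e$.
\end{proof}

Next we show that a covering polytope can compensate every small element of the cone, uniformly in the level.

\begin{lemma}\label{lem:absorb}
Let $\G$ be continuous on $B$, and let the polytope $P$ cover $r\in I$. Then there are a $\delta>0$ and an open neighborhood $W\subset I$ of $r$ such that for all $v\in W$ and all $z\in C$ with $\norm z\leq\delta$ there is a $p\in P$ with
\[
p_z:=\frac{p+z}{1+\p'(z)}\in\G_v\,.
\]
\end{lemma}

\begin{proof}
Choose $D=D(r,\rho)\subset I\cap\G(P)$, and let $s$ be given by Lemma \ref{lem:section} for $\e=\rho/4$. For $p\in P$ and $z\in C$ we have $p_z\in B$ and $\norm{p_z-p}\leq(1+\norm{\p'}\norm p)\norm z$. Since $P$ is compact and $\G$ is continuous on $B$, there is a $\delta>0$ such that $|\G(p_z)-\G(p)|\leq\rho/4$ for all $p\in P$ and all $z\in C$ with $\norm z\leq\delta$. For such $z$, Lemma \ref{lem:brouwer} applies to $v\mapsto\G(s(v)_z)$. We can thus take $W:=\myint D(r,\rho/2)$.
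\end{proof}

For a polytope $P$ we write
\begin{gather*}
F_P:=\spann(P-P)=\spann P\cap\ker\p'\,,\\
N_r(P):=\spann(\G_r\cap P)\,,\qquad c_r(P):=\dim\spann P-\dim N_r(P)\,.
\end{gather*}
If $\G_r\cap P\neq\emptyset$, then its affine hull is $N_r(P)\cap\{\p'=1\}$, and $c_r(P)$ is its codimension in $P$.

\begin{proposition}\label{prop:polytope}
Let the polytope $P$ cover $r\in I$. Then $\G_r\cap\ri P\neq\emptyset$ and $c_r(P)\leq k$. Moreover, $c_r(P)=k$ if and only if
\begin{equation}\label{flat}
\G_r\cap P=N_r(P)\cap P\,.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:absorb} with $P$ in place of $B$ and with a small positive multiple $z$ of a point of $\ri P$. This gives a point of $\G_r\cap\ri P$.

Put $c:=c_r(P)$ and $Y:=N_r(P)\cap F_P$, so that $Y$ has codimension $c$ in $F_P$. For an arbitrary $x\in\G_r\cap\ri P$ let
\[
Y_x:=\{y\in F_P: x+ty,\ x-ty\in\G_r\cap P\mbox{ for some }t>0\}\,.
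\]
By convexity, $Y_x$ is a linear subspace of $Y$. Let $X\subset F_P$ be a subspace of dimension $k+1$. For all $y$ on a sufficiently small Euclidean sphere around the origin of $X$ we have $x+y\in P$ and $\G(x+y)\in I$. The Borsuk--Ulam theorem gives such a $y$ with $\G(x+y)=\G(x-y)=:v$. By \textbf{A1} we get $x\in\G_v$, so that $v=r$ and $y\in Y_x$. Thus $Y_x$ meets every such $X$ non-trivially, that is, $Y_x$ has codimension at most $k$ in $F_P$. In particular $c\leq k$.

Suppose that $c=k$. Then $Y_x=Y$ for all $x\in\G_r\cap\ri P$, and hence the convex set $\G_r$ contains a neighborhood of $x$ in $x+Y$. Consequently, $\G_r\cap\ri P$ is open in the convex set $N_r(P)\cap\ri P$. It is also non-empty and closed in this set, so the two sets agree. Since $N_r(P)\cap\ri P$ is dense in $N_r(P)\cap P$, we obtain \eqref{flat}.

Conversely, assume \eqref{flat}. Then $c\geq1$, because $\G$ is not constant on $P$. Let $\pi:\spann P\to\R^c$ be linear with kernel $N_r(P)$, and let $\sigma:\R^c\to F_P$ be linear with $\pi\sigma=\id$. Fix $x\in\G_r\cap\ri P$ and $\eta>0$ with $x+\eta\sigma(\Sp^{c-1})\subset P$. On $P_*:=P\setminus\G_r=P\setminus\ker\pi$ define
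\[
q(y):=x+\eta\,\sigma\bigl(\pi y/|\pi y|\bigr)\,.
\]
Along the segment from $y$ to $q(y)$, the value of $\pi$ is a positive multiple of $\pi y$. Hence the identity of $P_*$ is homotopic to $q$, which factors through $\Sp^{c-1}$. The reduced homology of $P_*$ therefore vanishes in all degrees other than $c-1$. On the other hand, take $D=D(r,\rho)\subset I\cap\G(P)$ and apply Lemma \ref{lem:section} with $\e=\rho$. Then $s(\partial D)\subset P_*$, and $\G\circ s:\partial D\to\R^k\setminus\{r\}$ is linearly homotopic to the inclusion. This shows $\tilde H_{k-1}(P_*)\neq0$, and hence $c=k$.
\end{proof}

The last lemma of this section shows that the codimension cannot be too small on an open set of levels.

\begin{lemma}\label{lem:dense}
Let $Q$ be a polytope and let $W\subset I\cap\G(Q)$ be non-empty and open. Then $c_v(Q)=k$ for some $v\in W$.
\end{lemma}

\begin{proof}
We first show that a polytope $T$ of dimension less than $k$ covers no point of $I$. Otherwise there is a ball $D(u,\rho)\subset I\cap\G(T)$, and Lemma \ref{lem:section} with $\e=\rho$ gives a map $s$ from this ball to $T$. By the Borsuk--Ulam theorem, $s(u+a)=s(u-a)$ for some $a$ with $|a|=\rho$. The value of $\G$ at this point has distance less than $\rho$ from both $u+a$ and $u-a$, which is impossible. Thus $\G(T)\cap W$ is closed and nowhere dense in $W$.

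Fix a countable dense set $Q_0\subset Q$. By Baire's theorem there is a $v\in W$ such that $\G_v$ meets no simplex of dimension less than $k$ with vertices in $Q_0$. Let $c:=c_v(Q)$ and $x\in\ri(\G_v\cap Q)$. Since $\G_v$ meets $\ri Q$ by Proposition \ref{prop:polytope}, we have $x\in\ri Q$. Let $\pi:\spann Q\to\R^c$ be linear with kernel $N_v(Q)$, and choose a $c$-simplex in $Q$ with barycenter $x$ on which $\pi$ is injective. If we move its vertices to sufficiently close points of $Q_0$, the new simplex contains a zero of $\pi$ as close to $x$ as we like. This zero lies in the affine hull of $\G_v\cap Q$, and hence in $\G_v$. The choice of $v$ gives $c\geq k$, and Proposition \ref{prop:polytope} gives $c\leq k$.
\end{proof}

\section{Proofs for Section \ref{sec:exist}}\label{sec:proof-1}

Assumption \textbf{B1} is in force throughout this section. We begin by reducing existence to a statement about codimensions.

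\begin{lemma}\label{lem:glue}
Let $\G$ be continuous on every polytope and satisfy \textbf{A1}, and let $r\in I$. Assume that some polytope covers $r$, and that $c_r(P)=k$ for all polytopes $P$ covering $r$. Then there is a separating operator at the level $r$.
\end{lemma}

\begin{proof}
The polytopes covering $r$ are directed by inclusion, and their union is $B$. All of them satisfy \eqref{flat}. Let $P\subset Q$ be two of them, and fix $x\in\G_r\cap\ri P$. For $z\in N_r(Q)\cap\spann P$, the vector $y:=z-\p'(z)x$ lies in $F_P\cap N_r(Q)$. For small $t>0$ we thus have $x+ty\in P\cap N_r(Q)\subset\G_r$, and hence $z\in N_r(P)$. Taking the union over $Q$ yields
\[
N_r\cap\spann P=N_r(P)\,.
\]
Together with \eqref{flat} this shows $B\cap N_r=\G_r$. It also shows that the image of $\spann P$ in $H/N_r$ has dimension $k$. These images are directed and exhaust $H/N_r$, so they all equal $H/N_r$. Let $Z:H\to\R^k$ be linear with kernel $N_r$. Since $\spann P=F_P\oplus\R x$ and $Zx=0$, we have $Z(F_P)=\R^k$. Now $x\in\ri P$ gives $0\in\myint Z(P)$.
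\end{proof}

The next proposition is the central step. A nearby level set approaches $\G_r$ from directions that need not lie in a given polytope $P$. The cone decomposition allows us to move the approaching points back into $\spann P$ at a small cost.

\begin{proposition}\label{prop:key}
Assume \textbf{B3} and \textbf{A1}, and let $\G$ be continuous. Let the polytope $P$ cover $r\in I$, and let $x_1,\dots,x_m\in\G_r\cap P$ be a basis of $N_r(P)$. If every neighborhood of every $x_i$ contains a polytope covering $r$, then $c_r(P)=k$.
\end{proposition}

\begin{proof}
Take $\delta$ and $W$ from Lemma \ref{lem:absorb}, and put $R:=\max_{p\in P}\norm p$. Fix $\eta>0$ such that $x_1+a_1,\dots,x_m+a_m$ are linearly independent whenever $a_i\in\spann P$ and $\norm{a_i}\leq2R\eta$. Choose polytopes $P_i\subset x_i+(\eta\delta/K)B_E$ covering $r$. By \textbf{B3}, each vertex $y$ of $P_i$ has a representation
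\begin{equation}\label{rep}
y=x_i+\eta(z^+-z^-)\,,\qquad z^\pm\in C,\quad\norm{z^\pm}\leq\delta\,.
\end{equation}
Only finitely many vectors $z^\pm$ occur. Hence there is a polytope $Q\supset P\cup P_1\cup\dots\cup P_m$ whose cone contains all of them. Taking convex combinations, we see that every $y\in P_i$ has a representation \eqref{rep} with $z^\pm\in\cone Q$.

Let $v$ belong to the open neighborhood $W':=W\cap\bigcap_i\myint\G(P_i)$ of $r$. For every $z\in\cone Q$ with $\norm z\leq\delta$, Lemma \ref{lem:absorb} gives a $p\in P$ with $p_z\in\G_v\cap Q$, and thus
\begin{equation}\label{comp}
p+z\in N_v(Q)\,.
\end{equation}
Since these $z$ span $\spann Q$, we conclude that
\begin{equation}\label{sum}
\spann Q=N_v(Q)+\spann P\,.
\end{equation}
For each $i$, pick $y\in P_i\cap\G_v$, represent it as in \eqref{rep}, and choose $p^\pm\in P$ for $z^\pm$ according to \eqref{comp}. Then
\[
x_i-\eta(p^+-p^-)=y-\eta(p^++z^+)+\eta(p^-+z^-)\in N_v(Q)\cap\spann P\,.
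\]
By the choice of $\eta$, these $m$ vectors are linearly independent. With \eqref{sum} we find
\[
c_v(Q)=\dim\spann P-\dim\bigl(N_v(Q)\cap\spann P\bigr)\leq\dim\spann P-m=c_r(P)\,.
\]
This holds for all $v\in W'$, so Lemma \ref{lem:dense} gives $c_r(P)\geq k$. The reverse inequality is part of Proposition \ref{prop:polytope}.
\end{proof}

It remains to produce small covering polytopes from \textbf{A2}. For $k=1$ a segment will do. For general $k$ we use the following special case of Michael's finite dimensional selection theorem \cite[Theorem 1.2]{Mi56}.

\begin{theorem}[Michael]\label{thm:michael}
Let $D\subset\R^k$ be a closed ball, $G$ a completely metrizable space, and $\Psi(v)$, $v\in D$, non-empty closed subsets of $G$. Assume:
\begin{enumerate}[label=(\alph*)]
\item For every open $G_1\subset G$, the set $\{v:\Psi(v)\cap G_1\neq\emptyset\}$ is open in $D$.
\item For all $v\in D$ and $0\leq j<k$, every continuous map $\Sp^j\to\Psi(v)$ is null-homotopic in $\Psi(v)$.
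\item Every neighborhood $G_1$ of a point of $G$ contains a neighborhood $G_2$ of this point such that, for all $v\in D$ and $0\leq j<k$, every continuous map $\Sp^j\to\Psi(v)\cap G_2$ is null-homotopic in $\Psi(v)\cap G_1$.
\end{enumerate}
Then there is a continuous $f:D\to G$ with $f(v)\in\Psi(v)$ for all $v\in D$.
\end{theorem}

\begin{lemma}\label{lem:small}
Let $\G$ be continuous and satisfy \textbf{A1} and \textbf{A2}. Then, for all $r\in I$, $x\in\G_r$, and $\e>0$, some polytope in $U:=\{y\in B:\norm{y-x}<\e\}$ covers $r$.
\end{lemma}

\begin{proof}
Closures are taken in the completion $\tilde E$ of $E$. We use the following fact twice. If $A\subset\tilde E$ is convex, then every continuous map from a compact metric space to $\overline A$ is a uniform limit of continuous maps, each with values in the convex hull of a finite subset of $A$. Indeed, cover the image by finitely many small open balls with centers in $A$, and combine the centers by a partition of unity.

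By \textbf{A2} there is a ball $D=D(r,\rho)\subset I\cap\G(U)$. For $v\in D$, the set $\Phi(v):=\{v\}\times(\G_v\cap U)$ is non-empty and convex. It is contained in
\[
O:=\{(u,y)\in D\times U:|\G(y)-u|<\rho/2\}\,.
\]
Since $O$ is open in $D\times U$, there is an open $G\subset D\times\tilde E$ with $G\cap(D\times U)=O$. As an open subset of a complete metric space, $G$ is completely metrizable. We check the assumptions of Theorem \ref{thm:michael} for $\Psi(v):=G\cap\overline{\Phi(v)}$.

(a) If an open $G_1\subset G$ meets $\Psi(v)$, then it contains a point $(v,y)\in\Phi(v)$ and an open product neighborhood $D'\times U'$ of it. By \textbf{A2}, the set $\G(U\cap U')$ is a neighborhood of $v$. For all $u\in D'\cap\G(U\cap U')$, the set $\Phi(u)\subset\Psi(u)$ meets $G_1$.

(b) A continuous map $\Sp^j\to\Psi(v)$ has compact image in the open set $G$. Approximate it by a map into $\Phi(v)$ so closely that the linear homotopy between the two stays in $G$. This homotopy stays in $\Psi(v)$, and the second map is null-homotopic in the convex set $\Phi(v)$.

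(c) Take $G_2=D'\times U'\subset G_1$, where $U'$ is a ball. Then each $\Psi(v)\cap G_2=\overline{\Phi(v)}\cap G_2$ is empty or convex.

We thus obtain a continuous $s:D\to\overline U$ whose graph is a compact subset of $G$. Approximate $s$ by a continuous map $\tilde s$ into a polytope $P\subset U$ so closely that the graph of $\tilde s$ still lies in $G$. Then this graph lies in $O$. Lemma \ref{lem:brouwer}, applied to $\G\circ\tilde s$, shows that $P$ covers $r$.
\end{proof}

We now turn to uniqueness and to the converse implications.

\begin{lemma}\label{lem:unique}
If $Z$ is a separating operator at the level $r$, then $\ker Z=N_r$, and the separating operators at this level are the maps $AZ$ with $A\in GL_k(\R)$.
\end{lemma}

\begin{proof}
Clearly $N_r\subset\ker Z$. Write a given $z\in\ker Z$ as $z^+-z^-$ with $z^\pm\in C$. Since $Z(C)=\R^k$, there is a $y\in C$ with $Zy=-Zz^+=-Zz^-$. Then $z^\pm+y\in C\cap\ker Z\subset N_r$, and hence $z\in N_r$. Two linear surjections with the same kernel differ by an invertible matrix, and every $AZ$ is obviously separating.
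\end{proof}

Given a separating operator $Z_r$, we call a $k$-simplex $T\subset B$ a \emph{transversal} at $r$ if $0\in\myint Z_r(T)$. Equivalently, $Z_r$ is injective on $F_T$ and has a zero in $\ri T$. Transversals exist: take preimages in $B$ of the vertices of a small simplex around $0$. The argument in the next lemma is familiar from fibrations of $\R^n$ by affine subspaces, see e.g.\ \cite[Section 3]{Ha22}, where the contractibility of the base space is also noted.

\begin{lemma}\label{lem:trans}
Let $\G$ be continuous on every polytope and have a separating family, and let $T$ be a transversal at $r\in I$. Then there are an open neighborhood $J\subset I$ of $r$ and a continuous $s:J\to\ri T$ such that $\G_v\cap T=\{s(v)\}$ for all $v\in J$. In particular, $T$ covers every $v\in J$ and is a transversal at every such $v$. Moreover, $(1-t)x+tT$ covers $r$ for all $x\in\G_r$ and $t\in(0,1]$.
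\end{lemma}

\begin{proof}
Let $\partial T:=T\setminus\ri T$. Then $W:=I\setminus\G(\partial T)$ is an open neighborhood of $r$, and $T_0:=T\cap\G^{-1}(W)$ is an open subset of $\ri T$. If two points of $T_0$ had the same value $v\in W$, then $Z_v$ would vanish on the line through them. This line meets $\partial T$, contradicting $v\in W$. Hence $\G$ is injective on $T_0$. By invariance of domain, it maps $T_0$ homeomorphically onto an open set $J\ni r$. Let $s$ be the inverse. As $s(v)\in\ri T$ is the only zero of $Z_v$ in $T$, the map $Z_v$ is injective on $F_T$.

Finally, $Z_r((1-t)x+tT)=tZ_r(T)$. So $(1-t)x+tT$ is again a transversal at $r$, and it covers $r$ by what we have just proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algebraic}]
Statement \emph{iii)} obviously implies \textbf{A3}, and it implies \textbf{A2*} by Lemma \ref{lem:trans}. Hence it implies \emph{i)} and \emph{ii)}.

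\atob{ii}{iii} Let $P$ be a polytope covering $r\in I$, and fix $x\in\ri(\G_r\cap P)$. A point $y\neq x$ of $N_r(P)\cap P$ lies in the affine hull of $\G_r\cap P$. The segment from $x$ to $y$ therefore contains a second point of $\G_r$, and \textbf{A3} gives $y\in\G_r$. Thus \eqref{flat} holds, and Proposition \ref{prop:polytope} yields $c_r(P)=k$. Now apply Lemma \ref{lem:glue}.

\atob{i}{iii} Let $r\in I$. By \textbf{A2*} there are polytopes covering $r$. Let $P$ be any of them, and let $x_1,\dots,x_m\in\G_r\cap P$ be a basis of $N_r(P)$. Choose a polytope $Q$ containing $P$ and the $m$ polytopes that \textbf{A2*} provides for these points. Then $Q$ satisfies \textbf{B3}, the map $\G$ is continuous on $Q$, and every neighborhood of $x_i$ contains a polytope in $Q$ covering $r$. Proposition \ref{prop:key}, applied to $Q$ in place of $B$, gives $c_r(P)=k$. Again Lemma \ref{lem:glue} applies.

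The last assertion is Lemma \ref{lem:unique}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:algebraic}, statements \emph{ii)} and \emph{iii)} are equivalent and imply both \emph{i)} and the last assertion. Trivially, \emph{iv)} implies \emph{iii)}.

\atob{i}{iii} Let $r\in I$. By Lemma \ref{lem:small} there are polytopes covering $r$, and each of them satisfies the assumptions of Proposition \ref{prop:key}. Hence Lemma \ref{lem:glue} gives a separating operator at the level $r$.

\atob{iii}{iv} As in \cite{La13,St15}, we first bound the operator on the cone. Let $P$ be a polytope covering $r\in I$, and take $\delta$ and $W$ from Lemma \ref{lem:absorb}. For $v\in W$ and $z\in C$ with $\norm z\leq\delta$ there is a $p\in P$ with $Z_vz=-Z_vp$. By homogeneity and \textbf{B3} we obtain
\begin{equation}\label{bound}
\norm{Z_v}\leq\frac K\delta\,\max_{p\in P}|Z_vp|<\infty\,,\qquad\qquad v\in W.
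\end{equation}
In particular, $Z_r$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ident}]
Since $w\geq1$, the functional $\p'(h):=\int h\,d\mu$ is bounded on $E$, so \textbf{B1} holds. The decomposition into positive and negative parts gives \textbf{B3} with $K=1$. By the Hahn--Banach theorem and $L_1$--$L_\infty$ duality, the bounded operators $H\to\R^k$ are exactly the maps $h\mapsto\int Vh\,d\mu$ for which $V/w$ is bounded and measurable. The assertion is therefore the equivalence of \emph{i)} and \emph{iv)} in Theorem \ref{thm:main}.
\end{proof}

\section{Proofs for Section \ref{sec:cont}}\label{sec:proof-2}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
For each $\alpha\in I$ we fix a transversal $T_\alpha$ at $\alpha$, the associated $J_\alpha$ and $s_\alpha$ from Lemma \ref{lem:trans}, and a linear isomorphism $\iota_\alpha:\R^k\to F_{T_\alpha}$. For $v\in J_\alpha$ let $Z^\alpha_v$ be the unique separating operator at the level $v$ with $Z^\alpha_v\iota_\alpha=\id$. For $p\in T_\alpha$ we have $Z^\alpha_vp=\iota_\alpha^{-1}(p-s_\alpha(v))$. Hence there is a constant $M_\alpha$ with
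\begin{equation}\label{onT}
|Z^\alpha_vp|\leq M_\alpha\,,\qquad\qquad p\in T_\alpha,\ v\in J_\alpha.
\end{equation}

\emph{i).} We first show that $v\mapsto Z^\alpha_vz$ is continuous at each $r\in J_\alpha$. We have $H=F_{T_\alpha}\oplus N_r$, and on $F_{T_\alpha}$ the operators do not depend on $v$. It thus suffices to treat $z=x\in\G_r$. Let $t\in(0,1)$. By Lemma \ref{lem:trans}, the simplex $(1-t)x+tT_\alpha$ covers $r$. For all $v$ close to $r$ there is therefore a $p\in T_\alpha$ with $Z^\alpha_v((1-t)x+tp)=0$, and \eqref{onT} gives $|Z^\alpha_vx|\leq tM_\alpha/(1-t)$. As $t$ was arbitrary, $Z^\alpha_vx\to0=Z^\alpha_rx$ for $v\to r$.

By Lemma \ref{lem:unique} we have $Z^\alpha_v=A_{\alpha\beta}(v)Z^\beta_v$ on $J_\alpha\cap J_\beta$, where $A_{\alpha\beta}(v)=Z^\alpha_v\iota_\beta$ is invertible and continuous in $v$. These matrices are the transition functions of a vector bundle over $I$ with fibers $H/N_v$. A vector bundle over a contractible paracompact space is trivial \cite[Chapter 3]{Hu94}. Hence there are continuous maps $g_\alpha:J\cap J_\alpha\to GL_k(\R)$ with $g_\alpha A_{\alpha\beta}=g_\beta$ on the overlaps. Then $Z_v:=g_\alpha(v)Z^\alpha_v$ does not depend on $\alpha$ and defines the desired family over $J$.

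\emph{ii).} Let $(\psi_\alpha)$ be a locally finite partition of unity on $I$ subordinate to $(J_\alpha)$, and put $s:=\sum_\alpha\psi_\alpha s_\alpha$. This map is continuous, locally takes its values in a polytope, and satisfies $s(v)\in\G_v$ by convexity. For a fixed $x_0\in B$, the map $(t,v)\mapsto\G((1-t)s(v)+tx_0)$ is thus continuous. It has values in $\G(B)=I$ and contracts $I$ to $\G(x_0)$.

\emph{iii).} Since $T_\alpha$ covers each point of $J_\alpha$, the family $(Z^\alpha_v)$ is locally bounded by \eqref{bound} and \eqref{onT}. Every pointwise continuous separating family satisfies $Z_v=(Z_v\iota_\alpha)Z^\alpha_v$ wherever both sides are defined, and the matrix $Z_v\iota_\alpha$ is continuous in $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
\atob{i}{ii} Combine Theorems \ref{thm:main} and \ref{thm:cont}.

\atob{ii}{i} By Theorem \ref{thm:main} it suffices to show that $\G$ is continuous. Let $x\in B$ and $r:=\G(x)$, and let $T$ be a transversal at $r$. By pointwise continuity, every sufficiently small ball $D=D(r,\rho)\subset I$ has the following property: for all $v\in D$, the map $Z_v$ is injective on $F_T$ and has a unique zero $s(v)\in\ri T$, which depends continuously on $v$. Since $\G(s(v))=v$, the map $s$ is injective. Consider the homotopies
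\[
(t,v)\mapsto Z_v\bigl((1-t)x+ts(r)\bigr)\qquad\mbox{and}\qquad(t,v)\mapsto Z_{(1-t)v+tr}\bigl(s(r)-s(v)\bigr)
\]
on $[0,1]\times D$. The first has no zero with $v\neq r$, because $(1-t)x+ts(r)\in\G_r$. The second has none either, because $0\neq s(r)-s(v)\in F_T$. As $Z_vs(v)=0$, the second starts where the first ends. It ends at a continuous injection $D\to\R^k$ that vanishes at $r$ and therefore has degree $\pm1$ at $0$. Consequently, $v\mapsto Z_vx$ has degree $\pm1$ on $D$.

For $y\in B$ we have $|Z_vy-Z_vx|\leq\norm{y-x}\sup_{u\in D}\norm{Z_u}$ on $D$, and the supremum is finite. If $y$ is close enough to $x$, then $v\mapsto Z_vy$ has the same degree and hence a zero in $D$. This means $\G(y)\in D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:questions}]
For $r\in[0,1]$ and $h\in B$ put
\[
V_r:=\mathbf 1_{(r,1]}+\mathbf 1_{(r,1/2]}-r\,,\qquad\qquad f_h(r):=\int_0^1V_rh\,dx\,,
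\]
where $(r,1/2]=\emptyset$ for $r\geq1/2$. The function $f_h$ is continuous, with $f_h(0)\geq1$, $f_h(1)=-1$, and $f_h(r)-f_h(v)\geq v-r$ for $r\leq v$. Let $\G(h)\in(0,1)$ be its unique zero. For $g,h\in B$ we get
\[
|\G(g)-\G(h)|\leq|f_h(\G(g))|=|f_h(\G(g))-f_g(\G(g))|\leq2\norm{g-h}_1\,.
\]
For $r\in(0,1)$, the function $V_r$ is negative on $(0,r)$ and positive on $(r,1)$. Hence $\G(B)=(0,1)$, and $V_r$ defines a separating operator at the level $r$. It has the same sign as $\G-r$ on $B$. Since $H=L_\infty[0,1]$ is dense in $E$, we find $h_r=V_r/\norm{V_r}_\infty$.

We have $\norm{V_r}_\infty=2-r$ for $r<1/2$ and $\norm{V_r}_\infty=r$ for $r\geq1/2$. As $r\mapsto V_r$ is weak* continuous by dominated convergence, \emph{ii)} follows.

For $1/2<r<v<1$ we have $h_r>0$ and $h_v=-1$ on $(r,v)$, so that $\norm{h_r-h_v}_\infty>1$. Let $M\subset(1/2,1)$ be a set that is not Lebesgue measurable. The union of the open balls of radius $1$ around the points $h_r$, $r\in M$, is norm open, and its preimage meets $(1/2,1)$ exactly in $M$. This proves \emph{i)}.
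\end{proof}

\section{Proofs for Section \ref{sec:sharp}}\label{sec:proof-3}

The first proof adapts the classical duality between generating and normal cones, cf.\ \cite{An62}.

\begin{proof}[Proof of Theorem \ref{thm:B3}]
Put $C_1:=C\cap B_E$. Let $X$ be the space of linear maps $f:H\to\R$ whose restriction to $B$ is continuous and for which $\norm f_X:=\sup_{C_1}|f|$ is finite. A Cauchy sequence in $X$ converges pointwise on $H$ and uniformly on bounded subsets of $B$. Hence $X$ is a Banach space.

Suppose that every $f\in X$ is bounded on $H\cap B_E$. Evaluations at points of $H$ are continuous on $X$, so the uniform boundedness principle gives an $M>0$ with $|f(z)|\leq M\norm f_X\norm z$ for all $f\in X$ and $z\in H$. This applies to the restrictions of all $f\in E'$, and hence the Hahn--Banach theorem yields
\[
H\cap B_E\subset M\,\overline{C_1-C_1}\,.
\]
Starting from $z_0=z\in H$, we can thus write $z_n=z_n^+-z_n^-+z_{n+1}$ with $z_n^\pm\in C$, $\norm{z_n^\pm}\leq2^{-n}M\norm z$, and $\norm{z_{n+1}}\leq2^{-n-1}\norm z$. The series $z^\pm:=\sum_{n\geq0}z_n^\pm$ converge in $E$, and we have $z=z^+-z^-$ and $\norm{z^\pm}\leq2M\norm z$. If $\p'(z^+)=0$, then all $z^+_n$ vanish. Otherwise $z^+/\p'(z^+)$ is a limit of points of $B$, and so it belongs to $B$. In both cases $z^+\in C$, and likewise $z^-\in C$. This proves \textbf{B3}, a contradiction.

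Hence some $f\in X$ is unbounded on $H\cap B_E$. Since $f$ is not a multiple of $\p'$, the continuous map $\G:=f_{|B}$ is not constant, and $I=\myint\G(B)\neq\emptyset$. The unbounded functionals $f-r\p'$, $r\in I$, form a separating family. By Theorem \ref{thm:algebraic}, Assumptions \textbf{A1} and \textbf{A2} hold, and every separating operator at the level $r$ is a non-zero multiple of $f-r\p'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
In each example we identify $B$ with $B\times\{1\}$ to ensure \textbf{B1}.

\emph{i).} Let $B=\mathbb C$ and $\Sigma=[-1,1]$, and put $g(x):=\operatorname{dist}(x,\Sigma)\,x$. The distance to $\Sigma$ is non-decreasing and unbounded along every ray from $0$. Hence $g$ vanishes on $\Sigma$ and maps $\mathbb C\setminus\Sigma$ bijectively onto $\mathbb C\setminus\{0\}$. Let $\G:=\tau\circ g$, where $\tau$ is the homeomorphism of $\mathbb C$ given by $\tau(u):=ue^{i/|u|}$ and $\tau(0):=0$. Then $I=\mathbb C$, $\G_0=\Sigma$, and all other level sets are singletons. So \textbf{A1} holds, while \textbf{A3} fails, and there is no separating family. Outside $\Sigma$, the map $\G$ is open by invariance of domain. For $x\in\Sigma$, the curve $t\mapsto\G(x+it)$ winds infinitely often around $0$ as $t\downarrow0$. Thus every non-trivial linear combination of the components takes both signs in every disc around $x$, and it is therefore open at $x$ as well.

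\emph{ii).} Let $B=[0,2\pi)\times(1,2)$ and $\G(\theta,a):=ae^{i\theta}$. This map is injective, so \textbf{A3} holds, and its image is an open annulus. A separating operator at the level $3/2$ would be an affine bijection of the plane with a zero in the interior of $B$. But $\G_{3/2}$ consists of the boundary point $(0,3/2)$.

\emph{iii).} Consider the finitely supported real sequences $y=(y_n)_{n\in\mathbb Z\setminus\{0\}}$ with the norm $\sum_n|y_n|/|n|$ and the unit sequences $e_n$. Let
\[
B:=\Bigl\{y\geq0:\sum_ny_n\leq2\Bigr\}\,,\qquad\qquad g^\pm_t(y):=\sum_{n\geq1}\exp(-nt)\,y_{\pm n}\,,\quad t\geq0.
\]
For $y\in B$, at most one of the numbers $g_0^\pm(y)$ exceeds $1$. If $g_0^\pm(y)>1$, put $\G(y):=\pm t$, where $t>0$ is the unique solution of $g_t^\pm(y)=1$. Otherwise put $\G(y):=0$. Then $\G(B)=[-\log2,\log2]$. For $t>0$, the functionals $g_t^\pm$ are bounded, and $g_t^\pm-1$ has the same sign as $\pm\G-t$ on $B$. Consequently, $\G$ is continuous, and \textbf{A1} and \textbf{A2} hold at all levels in $I\setminus\{0\}$.

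The set $\G_0=B\cap\{g_0^+\leq1\}\cap\{g_0^-\leq1\}$ is convex, too. For $y\in\G_0$, $\e\in(0,1)$, and $n\geq1$, let $y^\pm:=(1-\e)y+ae_{\pm n}$, where $a\in(0,2]$ is chosen so that the entries sum to $2$. Then $g_0^\pm(y^\pm)=2-(1-\e)g_0^\mp(y)>1$, that is, $\G(y^-)<0<\G(y^+)$. Since $\norm{y^\pm-y}\leq\e\norm y+2/n$, Assumption \textbf{A2} holds at the level $0$. However, $\G_0$ contains $0$ and $e_1$ but not $2e_1$. Thus \textbf{A3} fails, and there is no separating family.
\end{proof}

\end{document}
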